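# A sharp threshold for general systems of variational inequalities with strongly pseudomonotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the general system of variational inequalities (GSVI) with parameters $\mu_1,\mu_2$ when its two mappings are $\eta_i$-strongly pseudomonotone and $L_i$-Lipschitz continuous on a real Hilbert space. Put $\theta=\mu_1L_1^2/\eta_1+\mu_2L_2^2/\eta_2$. If $\theta<4$, the solution set is nonempty and compact. If $\theta<3$, the fixed-point residual can be reduced to $\varepsilon$, relative to an initial distance bound, with $O(\log^2(1/\varepsilon))$ evaluations. The implied constant depends on $\mu_i,\eta_i,L_i$ but not on the dimension. The number 3 is best possible: for each $\theta>3$ there are parameters and a feasible set in $\mathbf R^4$ for which every deterministic method needs at least a constant times $1/\varepsilon$ evaluations. No such transition at 3 occurs for strongly monotone mappings.

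*2020 Mathematics Subject Classification.* 47H05; 47J20; 47J25; 65Y20.

*Keywords.* General system of variational inequalities, strongly pseudomonotone mapping, evaluation complexity, Brouwer fixed point.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. The variational inequality problem (VIP) for $B:H\to H$ asks for $\bar x\in C$ with $\langle B\bar x,x-\bar x\rangle\ge0$ for all $x\in C$. Given $B_1,B_2:H\to H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) of Ceng, Wang and Yao [5] asks for $(u,v)\in C\times C$ with

$$
\begin{cases}\langle\mu_1B_1v+u-v,\,x-u\rangle\ge0,&\forall x\in C,\\ \langle\mu_2B_2u+v-u,\,x-v\rangle\ge0,&\forall x\in C.\end{cases}\tag{1}
$$

**Lemma 1.1 ([5]).** *Put $G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$. The solutions of (1) are the pairs $(u,P_C(u-\mu_2B_2u))$ with $u=Gu$.*

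Accordingly, we call $u\in C$ an *$\varepsilon$-solution* if $\|u-Gu\|\le\varepsilon$.

In 2024, Ceng and Yin [6] solved a hierarchical problem whose constraints include both a VIP and the system (1). They allow the mapping of the VIP to be pseudomonotone, but require $B_1,B_2$ to be inverse-strongly monotone, so that $G$ is nonexpansive. This raises a question: what happens when pseudomonotonicity is admitted in the system itself?

We answer it for $\eta_i$-strongly pseudomonotone, $L_i$-Lipschitz mappings $B_i$, in terms of

$$
\theta=\frac{\mu_1L_1^2}{\eta_1}+\frac{\mu_2L_2^2}{\eta_2}.\tag{2}
$$

For strongly monotone mappings, the parameter conditions of [6] hold when $\mu_i<2\eta_i/L_i^2$. Then $\theta<4$ and $G$ is a contraction. For a single VIP, weakening strong monotonicity to strong pseudomonotonicity leaves this range intact. Kim, Vuong and Khanh [11] proved unique solvability, and Khanh and Vuong [10] proved linear convergence of the projection method for every step size below $2\eta/L^2$. We show that the system behaves differently.

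- If $\theta<4$, the solution set is nonempty and compact, with no weak continuity assumption (Theorem 3.4).
- If $\theta<3$, an $\varepsilon$-solution can be found with $O(\log^2(1/\varepsilon))$ evaluations in any Hilbert space, and the solution set has finite length (Theorem 3.8 and Corollary 3.9).
- For every $\theta>3$, and suitable $\mu_i,\eta_i,L_i$ with that value of $\theta$, deterministic methods need at least $c/\varepsilon$ evaluations in $\mathbf R^4$, and the solution set can be a surface (Theorem 4.3).

Verma [12] applied projection methods to systems given by two strongly pseudomonotone mappings of two variables. Our hypotheses concern $B_1,B_2$ alone. Anagnostides, Farina, Sandholm and Zhang [1] solve finite-dimensional Lipschitz VIPs in time polynomial in the dimension and $\log(1/\varepsilon)$, provided that a Minty solution exists. The product form of (1) can fail that condition even when $\theta<3$ (Example 4.1). We know of no earlier existence or complexity theorem for (1) under our hypotheses.

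Several ideas below are known. The derivative of a pseudomonotone mapping is positive semidefinite on the hyperplane orthogonal to its value [8], and Lemma 3.2 is a quantitative relative of this fact. The existence proof is a Galerkin argument of Browder's type [3]. The reduction to one scalar equation is in the spirit of Lyapunov and Schmidt, and bisection on a scalar multiplier is used for other VIPs in [2]. The lower bound is a reduction from the planar fixed-point problem of [9].

Section 2 collects the tools. Section 3 proves the positive results, and Section 4 constructs the examples showing that 3 cannot be increased.

## 2. Preliminaries

A mapping $B:H\to H$ is called

(i) *$L$-Lipschitz* if $\|Bx-By\|\le L\|x-y\|$ for all $x,y\in H$;

(ii) *$\eta$-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in H$;

(iii) *$\eta$-strongly pseudomonotone* if, for all $x,y\in H$, the inequality $\langle Bx,y-x\rangle\ge0$ implies $\langle By,y-x\rangle\ge\eta\|y-x\|^2$.

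If $A$ is $\eta$-strongly monotone and $\phi\ge a>0$ is a scalar function, then $\phi A$ is $a\eta$-strongly pseudomonotone.

A *method* knows $C$ and the numbers $\mu_i,\eta_i,L_i$, and learns about $B_1,B_2$ through exact evaluations. Linear algebra is not counted in its cost.

We write $\mathcal H=H\times H$ and $K=C\times C$, and use subscripts for the two components of a vector when needed. The normal cone of $K$ at $z$ is $N_K(z)$. Recall that $y-P_Ky\in N_K(P_Ky)$. If $n\in N_K(z)$ and $n'\in N_K(z+h)$, then $\langle n_i,h_i\rangle\le0\le\langle n'_i,h_i\rangle$, and hence

$$
|\langle n_i,h_i\rangle|\le\|n-n'\|\,\|h\|,\qquad i=1,2.\tag{3}
$$

**Lemma 2.1 ([10, 11]).** *Let $B$ be $\eta$-strongly pseudomonotone and $L$-Lipschitz. Its VIP has a unique solution $\bar x$. For $x\in C$ and $0<\lambda<2\eta/L^2$,*

$$
\langle Bx,x-\bar x\rangle\ge\eta\|x-\bar x\|^2,\qquad (1+2\lambda\eta-\lambda^2L^2)\|P_C(x-\lambda Bx)-\bar x\|^2\le\|x-\bar x\|^2.
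$$

**Lemma 2.2 (Brouwer).** *Let $D$ be a closed ball centered at $0$ in a finite-dimensional Euclidean space $E$. If $f:D\to E$ is continuous and $\langle f(z),z\rangle\ge0$ on the boundary of $D$, then $f$ has a zero.*

**Lemma 2.3 ([9]; see also [7]).** *There are absolute constants $M_*\ge1$ and $c_*>0$ with the following property for all small $\varepsilon>0$. A deterministic procedure that finds, from values of an arbitrary $M_*$-Lipschitz map $f:[-1,1]^2\to[-1,1]^2$, a point $\xi$ with $\|\xi-f(\xi)\|\le\varepsilon$ needs at least $c_*/\varepsilon$ evaluations in the worst case.*

The next lemma uses Ramsey's theorem in the manner of [4]. It replaces weak compactness when a uniform bound is needed.

**Lemma 2.4.** *For $\rho,\beta>0$ there is an integer $N$ with the following property. Given $z_1,\dots,z_N$ of norm at most $\rho$ in a Hilbert space, there are $i_0$ and $y\in\operatorname{conv}\{z_1,\dots,z_{i_0}\}$ such that, for every subspace $Y$ of dimension at most 4, at least two indices $j>i_0$ satisfy $\|P_Y(z_j-y)\|\le\beta$.*

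*Proof.* Fix $m$ with $(m-1)\beta^2>4(1+8\rho^2)$. Color the pair $\{i,j\}$ by $\lfloor m\|z_i-z_j\|^2\rfloor$. For large $N$, Ramsey's theorem gives $2m$ indices all of whose pairs have one color. Let $y$ be the mean of the first $m$ of these points, and let $i_0$ be the last index used in it. For four distinct selected indices,

$$
2\langle z_j-z_i,z_{j'}-z_{i'}\rangle=\|z_j-z_{i'}\|^2+\|z_i-z_{j'}\|^2-\|z_j-z_{j'}\|^2-\|z_i-z_{i'}\|^2
$$

has absolute value at most $2/m$. Averaging over $i,i'$, including $i=i'$, gives $|\langle z_j-y,z_{j'}-y\rangle|\le(1+4\rho^2)/m$ for distinct $j,j'$ among the last $m$ indices. The Gram matrix of these $m$ vectors therefore has norm at most $1+8\rho^2$. Thus $\sum_j\|P_Y(z_j-y)\|^2\le4(1+8\rho^2)$, and the choice of $m$ finishes the proof. □

## 3. Main Results

The following conditions are in force throughout this section.

(o1) $C$ is a nonempty closed convex subset of $H$, possibly unbounded.

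(o2) $B_i:H\to H$ is $\eta_i$-strongly pseudomonotone and $L_i$-Lipschitz, with $0<\eta_i\le L_i$, for $i=1,2$.

(o3) The number $\theta$ in (2) is less than 4.

A *constant* is a positive number depending only on $\mu_i,\eta_i,L_i$. The letter $M$ denotes a constant that may change from line to line.

Let $\kappa=2/\sqrt3$ if $\theta<3$, and $\kappa=1$ otherwise. Since $\kappa^2\theta<4$, completing squares gives a constant $\gamma\le1$ such that

$$
t^2+\sum_{i=1}^2\mu_i(\eta_it_i^2-\kappa L_it\,t_i)\ge\gamma(t^2+t_1^2+t_2^2),\qquad t,t_1,t_2\ge0.\tag{4}
$$

This remains true with $\kappa$ replaced by 1.

Let $\bar x_i$ solve the VIP for $B_i$, and put $\bar z=(\bar x_1,\bar x_2)$ and $\Delta=\|\bar x_1-\bar x_2\|$. For $z=(u,v)\in\mathcal H$ define

$$
Vz=(\mu_1B_1v+u-v,\ \mu_2B_2u+v-u),\qquad Wz=(u-v,\ u-v).
$$

Then $\|W\|\le2$, the map $V$ is Lipschitz with constant $\ell_0=2+\max_i\mu_iL_i$, and

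$$
\begin{aligned}\langle V(z+h)-Vz,h\rangle={}&\|h_1-h_2\|^2+\mu_1\langle B_1(v+h_2)-B_1v,h_1\rangle\\&+\mu_2\langle B_2(u+h_1)-B_2u,h_2\rangle.\end{aligned}\tag{5}
$$

For $0<s\le\gamma/\ell_0^2$ and $\Lambda>0$ put $q=(1+s\gamma)^{-1/2}$ and

$$
T=P_K(I-sV),\qquad R=I-T,
$$
$$
V_zy=Vy+\Lambda\langle Wz,y-z\rangle Wz,\qquad T_z=P_K(I-sV_z).
$$

The maps $T$ and $R$ are Lipschitz with constants 2 and 3. The solutions of (1) are the zeros of $R$.

The algorithm below is for $\theta<3$. Its constants $s,\Lambda,p,r_1,\delta$ are fixed in the subsequent proofs. We write

$$
U=\{z:\|Rz\|\le r_1\},\qquad D=\{z:\|z\|\le7/(1-q)\}.
$$

**Algorithm 3.1.** *Initialization:* Take $x_0\in C$, a positive number $d\ge\max_i\|x_0-\bar x_i\|$, and a tolerance $\tau\in(0,\delta]$. Let $J$ be the least positive integer with $p^J\le\tau$.

*Step 1.* Use the projection method of Lemma 2.1 to compute $x_i$ with $\|x_i-\bar x_i\|\le\tau d$ for $i=1,2$. Put $d'=\|x_1-x_2\|$. If $d'\le4\tau d$, return $T(x_1,x_2)$. Otherwise replace $C$ by $(C-x_1)/d'$ and $B_i$ by $x\mapsto B_i(x_1+d'x)/d'$. Set $j=1$ and $F_1=\{0\}\subset H$.

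*Step 2.* Put $E_j=F_j\times F_j$. Choose a maximal subset $Z_j$ of $D\cap E_j$ with mutual distances at least $\delta$, and evaluate $R$ on it. Label each $z\in Z_j\cap U$ as follows: compute $\tilde z=T_z^Jz$, and give $z$ the label $+1$ if $\langle Wz,z-\tilde z\rangle\ge0$ and $-1$ otherwise.

*Step 3.* Look for two points of $Z_j$ with opposite labels, at distance at most $2\delta$, both satisfying $\|Rz\|\le r_1/2$. If there are none, let $F_{j+1}$ be spanned by $F_j$ and the components of the vectors $Rz$, $z\in Z_j$, increase $j$, and return to Step 2.

*Step 4.* Bisect the segment between the two points. Label each midpoint as in Step 2 and keep a half whose ends have opposite labels. When the length is at most $\tau$, take an end $z$ and return $T\tilde z$ in the original coordinates.

One may take $d=\operatorname{diam}C$ if this is finite and positive. In general, Lemma 2.1 gives a valid $d$ from one projection step for each $B_i$. The change of variables in Step 1 preserves $\mu_i,\eta_i,L_i$, and after it

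$$
\tfrac12\le\Delta\le2,\qquad\|\bar z\|\le2.\tag{6}
$$

We first bound the mixed terms in (5) by the length of a broken line that touches a hyperplane.

**Lemma 3.2.** *Let $B$ be $\eta$-strongly pseudomonotone and $L$-Lipschitz, with $\eta\le L$. If $v,x,y,m\in H$ and $\langle Bv,m\rangle=0$, then*

$$
\langle B(v+x)-Bv,y\rangle\ge\eta\|y\|^2-L\|y\|\big(\|x-m\|+\|m-y\|\big).
$$

*Proof.* The vector $e=B(v+m)-Bv$ satisfies $\|e\|\le L\|m\|$ and $\langle e,m\rangle\ge\eta\|m\|^2$. If $m\ne0$, write $e=tm+e'$ with $e'\perp m$ and $t\ge\eta$, and put

$$
Q\xi=t\xi+\frac{\langle m,\xi\rangle e'-\langle e',\xi\rangle m}{\|m\|^2}.
$$

This is $tI$ plus a skew map, and $\|Q\|=\|e\|/\|m\|$. If $m=0$, put $Q=\eta I$. In both cases $Qm=e$, $\|Q\|\le L$ and $\langle Qy,y\rangle\ge\eta\|y\|^2$. It remains to take the inner product of $y$ with

$$
B(v+x)-Bv=Qy+Q(m-y)+\big(B(v+x)-B(v+m)\big).\qquad\square
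$$

**Lemma 3.3.** *For $z=(u,v)$ let $X_z=\operatorname{span}\{(B_1v,0),(0,B_2u)\}$. Then*

$$
\langle R(z+h)-Rz,h\rangle\ge(1-q)\|h\|^2-2\|h\|\,\|P_{X_z}h\|,\qquad z,h\in\mathcal H,\tag{7}
$$
$$
\langle Vz,z-\bar z\rangle\ge\gamma\|z-\bar z\|^2-\frac{\Delta^2}{4\gamma},\qquad z\in K,\tag{8}
$$
$$
\|Tz-\bar z\|\le q\|z-\bar z\|+\Delta,\qquad z\in\mathcal H.\tag{9}
$$

*Proof.* Suppose first that $h\perp X_z$. Apply Lemma 3.2 to the last two terms of (5), with $m=h_1$ and $m=h_2$ respectively. By (4), $\langle V(z+h)-Vz,h\rangle\ge\gamma\|h\|^2$. Hence

$$
\|T(z+h)-Tz\|^2\le(1-2s\gamma+s^2\ell_0^2)\|h\|^2\le q^2\|h\|^2.
$$

For arbitrary $h$ it follows that $\|T(z+h)-Tz\|\le q\|h\|+2\|P_{X_z}h\|$, which gives (7).

Let $z\in K$ and $w=u-v$. By Lemma 2.1 and the Lipschitz condition,

$$
\langle B_1v,u-\bar x_1\rangle\ge\eta_1\|u-\bar x_1\|^2-L_1\|w\|\,\|u-\bar x_1\|,
$$

and likewise for $\langle B_2u,v-\bar x_2\rangle$. So (4) gives $\langle Vz,z-\bar z\rangle\ge\gamma(\|w\|^2+\|z-\bar z\|^2)-\Delta\|w\|$, and (8) follows.

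Finally, let $z\in\mathcal H$ and $z^+=Tz$. The projection inequality gives $\langle z-z^+,z^+-\bar z\rangle\ge s\langle Vz,z^+-\bar z\rangle$. Using (8) at $z^+$, we obtain

$$
\begin{aligned}\|z-\bar z\|^2&\ge\|z-z^+\|^2+\|z^+-\bar z\|^2+2s\langle Vz^+,z^+-\bar z\rangle-2s\ell_0\|z-z^+\|\,\|z^+-\bar z\|\\&\ge(1+2s\gamma-s^2\ell_0^2)\|z^+-\bar z\|^2-\frac{s\Delta^2}{2\gamma}\ \ge\ q^{-2}\|z^+-\bar z\|^2-\Delta^2.\end{aligned}
$$

This proves (9). □

In particular $\|Tz\|\le q\|z\|+2\|\bar z\|+\Delta$, so

$$
\langle Rz,z\rangle\ge\|z\|\quad\text{whenever}\quad\|z\|\ge\frac{2\|\bar z\|+\Delta+1}{1-q}.\tag{10}
$$

**Theorem 3.4.** *Under (o1)–(o3), the solution set of (1) is nonempty and norm compact.*

*Proof.* Let $D'$ be the closed ball about $0$ with the radius in (10). Choose increasing finite-dimensional subspaces $E_j\subset\mathcal H$ such that $\operatorname{dist}(Rz,E_{j+1})\le1/j$ on the compact set $D'\cap E_j$. If $E$ is the closure of their union, then $R(D'\cap E)\subset E$.

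By (10) and Lemma 2.2, there are $z_j\in D'\cap E_j$ with $Rz_j\perp E_j$. Along a subsequence, $z_j$ converges weakly to some $z\in D'\cap E$, and

$$
\langle Rz_j,z_j-z\rangle=\langle Rz_j,P_{E_j}z-z\rangle\to0.
$$

Since $X_z$ is finite-dimensional, (7) forces $z_j\to z$ in norm. Then $Rz$ belongs to $E$ and is orthogonal to $E$, so $Rz=0$.

All solutions lie in $D'$. By (7) again, a weakly convergent sequence of solutions converges in norm, and its limit is a solution. □

Existence can fail at $\theta=4$. For $C=H=\mathbf R$, $B_1x=x$, $B_2x=x-1$ and $\mu_1=\mu_2=2$, one has $Gu=u-2$.

Inequality (7) has two exceptional directions. We now show that near the solutions only one survives if $\theta<3$. The number 3 comes from the following lemma.

**Lemma 3.5.** *Let $w,n,x,y\in H$ with $w\ne0$ and $\langle n,w\rangle\ge0$. There is $m\perp w+n$ such that*

$$
\|x-m\|+\|m-y\|\le\frac2{\sqrt3}\|x-y\|+\frac{|\langle w,x+y\rangle|+2|\langle n,y\rangle|}{\|w\|}.
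$$

*Proof.* Put $b=w+n$, so that $\|b\|\ge\|w\|$ and $\|b\|\ge\|w-n\|$. Set

$$
k=y-x,\qquad\alpha=\langle w,k\rangle,\qquad\beta=\langle n,k\rangle,\qquad t=\tfrac12\langle w,x+y\rangle+\langle n,y\rangle.
$$

Let $x',y'$ be obtained by subtracting $tb/\|b\|^2$ from $x,y$. Then $\langle b,y'\rangle=\alpha/2$ and $\langle b,x'\rangle=-\alpha/2-\beta$. Since $\alpha-\beta=\langle w-n,k\rangle$,

$$
4\langle b,x'\rangle\langle b,y'\rangle=\frac{(\alpha-\beta)^2-(2\alpha+\beta)^2}{3}\le\frac13\|b\|^2\|k\|^2.
$$

If the segment $[x',y']$ meets $b^\perp$, take $m$ in the intersection. Otherwise let $x''$ be the reflection of $x'$ in $b^\perp$, and take $m\in[x'',y']\cap b^\perp$. In this second case

$$
(\|x'-m\|+\|m-y'\|)^2=\|k\|^2+\frac{4\langle b,x'\rangle\langle b,y'\rangle}{\|b\|^2}\le\frac43\|k\|^2.
$$

In either case, returning from $x',y'$ to $x,y$ adds at most $2|t|/\|w\|$ to the length. □

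**Lemma 3.6.** *Assume $\theta<3$ and (6). There are constants $r_0\le1\le M_0$, independent of $s$ and $\Lambda$, with the following property. Let $z=(u,v)\in K$, $n\in N_K(z)$ and $\|Vz+n\|\le r\le r_0$. Then $M_0^{-1}\le\|u-v\|\le M_0$, and for $\|y-z\|\le r$ and $h\in\mathcal H$,*

$$
\langle V(y+h)-Vy,h\rangle\ge\gamma\|h\|^2-M_0\|h\|\Big(|\langle Wz,h\rangle|+\sum_{i=1}^2|\langle n_i,h_i\rangle|+r\|h\|\Big).\tag{11}
$$

*Proof.* Put $w=u-v$. Since $\langle n,z-\bar z\rangle\ge0$, inequality (8) gives $\gamma\|z-\bar z\|^2\le\|z-\bar z\|+1/\gamma$. This bounds $\|w\|$ from above. By Lemma 2.1,

$$
\mu_1\eta_1\|u-\bar x_1\|^2\le\langle\mu_1B_1u+n_1,u-\bar x_1\rangle\le\big(r+(1+\mu_1L_1)\|w\|\big)\|u-\bar x_1\|,
$$

and similarly for $v-\bar x_2$. Hence $\frac12\le\Delta\le M(r+\|w\|)$, which bounds $\|w\|$ from below when $r_0$ is small.

Put $\sigma=|\langle Wz,h\rangle|+\sum_i|\langle n_i,h_i\rangle|$. Because $v\in C$, we have $\langle n_1,w\rangle\ge0$. Lemma 3.5 gives $m\perp w+n_1$ with

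$$
\|h_2-m\|+\|m-h_1\|\le\kappa\|h_1-h_2\|+M\sigma.
$$

In particular $\|m\|\le M(\|h\|+\sigma)$. Moreover, $\|\mu_1B_1y_2+w+n_1\|\le Mr$ and $\|w+n_1\|\ge\|w\|$. So, for small $r_0$, projecting $m$ onto $(B_1y_2)^\perp$ moves it by at most $Mr\|m\|$. Lemma 3.2, applied with the projected vector, yields

$$
\langle B_1(y_2+h_2)-B_1y_2,h_1\rangle\ge\eta_1\|h_1\|^2-\kappa L_1\|h_1\|\,\|h_1-h_2\|-M\|h\|(\sigma+r\|h\|).
$$

The same argument with $-w$ and $n_2$ treats $B_2$. Now (5) and (4) give (11). □

For $\theta<3$ we now fix

$$
\Lambda=\frac{M_0^2}{\gamma},\qquad\ell=\ell_0+4\Lambda M_0^2,\qquad s=\frac{\gamma}{2\ell^2},\qquad p=\Big(1+\frac{s\gamma}2\Big)^{-1/2}.
$$

**Lemma 3.7.** *Assume $\theta<3$ and (6). The constant $r_1<1$ can be chosen so that, for every $z\in U$, the iterates $T_z^jz$ converge to a fixed point $\hat z$ of $T_z$, with $\|T_z^jz-\hat z\|\le p^j$. Moreover:*

*(i) $M_0^{-1}\le\|Wz\|\le2M_0$;*

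*(ii) $\langle Rz,z-\hat z\rangle\ge(1-p)\|z-\hat z\|^2$ and $\|Rz\|\le2\|z-\hat z\|$;*

*(iii) the function $g(z)=\langle Wz,z-\hat z\rangle$ is $M$-Lipschitz on $U$, and $\|R\hat z\|\le M|g(z)|$.*

*Proof.* Let $r\le1$ be small and suppose that $\|Rz\|\le r$. Until $r$ is fixed, $M$ does not depend on it. The vector $Rz/s-Vz$ lies in $N_K(Tz)$ and is within $Mr$ of $-V(Tz)$. Lemma 3.6 at $Tz$, together with $\|Wz-WTz\|\le2r$, gives (i) for small $r$. Thus $V_z$ is $\ell$-Lipschitz and $T_z$ is 2-Lipschitz.

Take $y,y'$ within distance $r$ of $z$. Since $T_zz=Tz$, their images under $T_z$ are within $3r$ of $z$. The vectors

$$
n=\frac{y-T_zy}s-V_zy\in N_K(T_zy),\qquad n'=\frac{y'-T_zy'}s-V_zy'\in N_K(T_zy')
$$

are both within $Mr$ of $-Vz$. Put $h=T_zy'-T_zy$. By (3), $|\langle n_i,h_i\rangle|\le Mr\|h\|$. Apply (11) at the point $T_zy$, with $Mr$ in place of $r$:

$$
\begin{aligned}\langle V_z(y+h)-V_zy,h\rangle&\ge(\gamma-Mr)\|h\|^2-M_0\|h\|\,|\langle Wz,h\rangle|+\Lambda\langle Wz,h\rangle^2\\&\ge\big(\tfrac34\gamma-Mr\big)\|h\|^2.\end{aligned}
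$$

Fix $r$ so small that the last coefficient is at least $\gamma/2$. With $k=y'-y-h$, the inequality $\langle n'-n,h\rangle\ge0$ gives

$$
\langle k,h\rangle\ge s\langle V_zy'-V_zy,h\rangle\ge\tfrac12s\gamma\|h\|^2-s\ell\|k\|\,\|h\|.
$$

Therefore $\|y'-y\|^2=\|h+k\|^2\ge(1+s\gamma-s^2\ell^2)\|h\|^2=p^{-2}\|h\|^2$. So $T_z$ is $p$-Lipschitz on the ball of radius $r$ about $z$.

Put $r_1=(1-p)r/2$. For $z\in U$, the map $T_z$ sends the closed ball of radius $r/2$ about $z$ into itself. Banach's theorem gives $\hat z$ and the stated rate. Assertion (ii) follows from $Rz=(z-\hat z)-(T_zz-T_z\hat z)$.

If $z,z'\in U$ and $\|z-z'\|\le r/2$, then

$$
\|\hat z-\hat z'\|\le\|T_z\hat z-T_z\hat z'\|+\|T_z\hat z'-T_{z'}\hat z'\|\le p\|\hat z-\hat z'\|+M\|z-z'\|.
$$

This gives the Lipschitz bound for $g$ on such pairs. For more distant pairs it holds because $|g|\le M_0$. Finally, $\|R\hat z\|=\|T_z\hat z-T\hat z\|\le s\Lambda\|Wz\|\,|g(z)|$. □

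**Theorem 3.8.** *Assume (o1), (o2) and $\theta<3$. There are constants $\delta,c,M$, depending only on $\mu_i,\eta_i,L_i$, such that for every $\varepsilon\in(0,\frac12)$, Algorithm 3.1 with $\tau=c\varepsilon$ returns $(u,v)\in C\times C$ with $\|u-Gu\|\le\varepsilon d$. It uses at most $M\log^2(1/\varepsilon)$ evaluations of $B_1$, $B_2$ and $P_C$.*

*Proof.* Suppose first that the algorithm passes its Step 1, so that (6) holds. By Lemma 3.7, the label $\sigma$ of a point $z\in U$ satisfies

$$
\sigma g(z)\ge-2M_0\tau.\tag{12}
$$

Put $r_2=\frac14\min\{r_1,1-q\}$ and require $\delta\le r_1/12$. The rest of the argument has three steps.

**Step 1.** We show that there is a constant $c_1$ such that, for sufficiently small $\delta$, each unsuccessful stage $j$ of the search gives $z_j\in D\cap E_j$ and $|t_j|\le r_2$ with

$$
e_j:=Rz_j+t_jWz_j\perp E_j,\qquad\|e_j\|\ge c_1.\tag{13}
$$

Let $U_j=\{z\in D\cap E_j:\|Rz\|\le r_2\}$. Each $z\in U_j$ is at distance less than $\delta$ from some point of $Z_j$. All such points have residual at most $r_1/2$ and mutual distances less than $2\delta$. Since the stage is unsuccessful, they share one label $\sigma_j(z)$. The function $\sigma_j$ is locally constant on $U_j$. By (12) and Lemma 3.7(iii), $\sigma_j(z)g(z)\ge-M\delta$, with $M$ independent of $\delta$.

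Define $t(z)=\sigma_j(z)(r_2-\|Rz\|)$ on $U_j$ and $t(z)=0$ on the rest of $D\cap E_j$. This function is continuous, and by (10) it vanishes on the boundary sphere. As $W$ maps $E_j$ into itself, Lemma 2.2 gives a zero $z_j$ of $z\mapsto P_{E_j}Rz+t(z)Wz$. With $t_j=t(z_j)$ we have $e_j\perp E_j$.

To bound $\|e_j\|$, put $a=r_2/(2+2M_0)$ and consider three cases.

- If $\|Rz_j\|>r_2$, then $t_j=0$ and $\|e_j\|>r_2$.
- If $\|Rz_j\|\le a$, then $\|e_j\|\ge(r_2-a)/M_0-a=r_2/(2M_0)$.
- In the remaining case, Lemma 3.7(ii) gives $\|z_j-\hat z_j\|\ge a/2$ and
$$
\langle e_j,z_j-\hat z_j\rangle\ge(1-p)\|z_j-\hat z_j\|^2+t_jg(z_j)\ge(1-p)\|z_j-\hat z_j\|^2-M\delta.
$$
For small $\delta$, this implies $\|e_j\|\ge(1-p)a/4$.

Thus (13) holds. We fix such a $\delta$ that also satisfies $\delta\le c_1/6$.

**Step 2.** We show that the number of unsuccessful stages is bounded by a constant.

By (13), $\operatorname{dist}(Rz_j,E_j)\ge c_1$. For $i<j$, the construction of $E_{i+1}$ gives $\operatorname{dist}(Rz_i,E_j)\le3\delta\le c_1/2$. Since $R$ is 3-Lipschitz,

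$$
\|z_i-z_j\|\ge c_1/6,\qquad i<j.\tag{14}
$$

Let $y\in D\cap E_j$ and $h=z_j-y$. Put $Y=X_y+\operatorname{span}\{Ry,Wy\}$, a subspace of dimension at most 4 that depends only on $y$. The norms of $h$, $Ry$ and $Wy$ are bounded by a constant. From (13) and (7),

$$
0=\langle Rz_j-Ry,h\rangle+t_j\langle Wh,h\rangle+\langle Ry+t_jWy,h\rangle\ge(1-q-2r_2)\|h\|^2-M\|P_Yh\|.
$$

Hence $\|z_j-y\|^2\le M_1\|P_Y(z_j-y)\|$ for a constant $M_1$.

Choose $\beta>0$ with $\sqrt{M_1\beta}<c_1/12$, and take $N$ from Lemma 2.4 for $\beta$ and the radius of $D$. If the first $N$ stages all failed, that lemma would give $y\in D\cap E_{i_0}$ and two indices $j>i_0$ with $\|z_j-y\|<c_1/12$. This contradicts (14).

**Step 3.** We estimate the cost and the residual.

The size of $Z_j$ is bounded in terms of $\dim E_j$, $q$ and $\delta$, and $\dim F_{j+1}\le\dim F_j+2|Z_j|$. By Step 2, the search therefore visits at most a constant number of points. The bisection visits $O(\log(1/\tau))$ more. Each label costs $O(\log(1/\tau))$ evaluations, as does the initial projection method. The total is $O(\log^2(1/\tau))$.

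The segment being bisected lies in $U$, because its points have residual at most $r_1/2+3\delta$. Its final ends have opposite labels and are at distance at most $\tau$. By (12) and Lemma 3.7(iii), $|g(z)|\le M\tau$ at either end. Hence $\|R\tilde z\|\le M\tau$. Since $d'\le4d$, in the original coordinates this gives

$$
\|R\tilde z\|\le M\tau d.\tag{15}
$$

If the algorithm stops in its Step 1, then $\Delta\le6\tau d$, and (9) gives (15) for $\tilde z=(x_1,x_2)$.

In both cases the output $z^+=(u,v)=T\tilde z$ has the normal vector $n=R\tilde z/s-V\tilde z$, and $\|Vz^++n\|\le M\tau d$. Since $u=P_C(u+n_1)$ and $v=P_C(v+n_2)$,

$$
\|u-P_C(v-\mu_1B_1v)\|+\|v-P_C(u-\mu_2B_2u)\|\le M\tau d.
$$

Thus $\|u-Gu\|\le M\tau d$, and a small enough $c\le\delta$ completes the proof. □

The constant obtained through Ramsey's theorem is enormous. Algorithm 3.1 establishes the dependence on $\varepsilon$ and is not proposed for practical computation.

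**Corollary 3.9.** *Assume (o1), (o2) and $\theta<3$. The solution set of (1) is a finite union of bi-Lipschitz images of compact subsets of $\mathbf R$. In particular, its one-dimensional Hausdorff measure is finite.*

*Proof.* If $\Delta=0$, then (8) shows that $\bar z$ is the only solution. Otherwise we may translate and dilate so that (6) holds. Let $z$ and $z+h$ be solutions within a small distance $r$ of a solution $z_*$. Their normal cones contain $-Vz$ and $-V(z+h)$. By (3) and (11),

$$
0\ge\langle V(z+h)-Vz,h\rangle\ge(\gamma-Mr)\|h\|^2-M_0\|h\|\,|\langle Wz_*,h\rangle|.
$$

So $\langle Wz_*,\cdot\rangle$ is bi-Lipschitz on the solutions in a small closed ball about $z_*$. By Theorem 3.4, finitely many such balls cover the solution set. □

## 4. Examples

The first example shows that Theorem 3.8 applies where the Minty condition fails.

**Example 4.1.** Let $C=H=\mathbf R$, $\mu_1=\mu_2=1/30$, and

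$$
B_1x=\min\{3,\max\{1,10x\}\}\,(x-1),\qquad B_2x=x+1.
$$

We may take $\eta_1=\eta_2=L_2=1$ and $L_1=8$, so $\theta=13/6$. The system has solutions with $v=-1/59$ and $v=19/39$, and $V$ is affine and strongly monotone near each. Given $z_*\in\mathbf R^2$, move slightly towards $z_*$ from one of these solutions that differs from $z_*$. The resulting point $z$ satisfies $\langle Vz,z-z_*\rangle<0$. Thus $V$ has no Minty solution.

The next example makes Lemma 3.5 asymptotically exact. We write $a\otimes b$ for the map $\xi\mapsto\langle b,\xi\rangle a$.

**Example 4.2.** Let $e_1,\dots,e_4$ be the standard basis of $\mathbf R^4$, let $\Sigma=\operatorname{diag}(1,-1,-1,-1)$, and let $\mu_1=\mu_2=\mu$ be small. Put

$$
w=e_2+\sqrt\mu\,e_4,\qquad u^*=\tfrac12w,\qquad v^*=\Sigma u^*=-\tfrac12w,
$$
$$
y=e_1+\tfrac\mu3(e_2-\sqrt2e_3),\qquad n=\tfrac\mu3(2-\sqrt\mu)e_1+\sqrt\mu\,e_2+\sqrt2e_3,\qquad X=\operatorname{span}\{y,e_4\}.
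$$

Then $n\perp X$ and $\langle n,w\rangle>0$. Let $O$ be a closed disc about $u^*$ in the plane $u^*+X$, so small that $\langle n,x-u^*\rangle<0$ on $\Sigma O$. Set

$$
C=\operatorname{conv}(O\cup\Sigma O).
$$

Every vector of $X^\perp$ close to $n$ is normal to $C$ at the points of $O$. Hence, near $u^*+n$, the map $P_C$ is the affine projection onto $u^*+X$.

With the unit vector $a=\frac13(-e_2+2\sqrt2e_3)$, define

$$
S=\tfrac23\mu I+a\otimes e_1-e_1\otimes a,\qquad A_1x=S(x-v^*)-\frac{w+n}\mu,\qquad A_2=\Sigma A_1\Sigma.
$$

Each $A_i$ is $\frac23\mu$-strongly monotone, with Lipschitz constant $\|S\|=(1+\frac49\mu^2)^{1/2}$. The corresponding value of $\theta$ tends to 3 as $\mu\to0$.

For $\lambda=(\lambda_1,\lambda_2)$ near $\mathbf 1=(1,1)$, let $V^\lambda$ be the map $V$ built from $\lambda_1A_1$ and $\lambda_2A_2$. Since

$$
\langle Sh_2,h_1\rangle\ge\tfrac23\mu\|h_1\|^2-\|S\|\,\|h_1\|\,\|h_1-h_2\|,
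$$

formulas (5) and (4) show that $V^\lambda$ is strongly monotone, uniformly in $\lambda$. So the system has a unique solution $z(\lambda)=(u(\lambda),v(\lambda))$, and

$$
\|z-z(\lambda)\|\le M\operatorname{dist}(-V^\lambda z,N_K(z)),\qquad z\in K,\tag{16}
$$

where $M$ depends on $\mu$. The identity $v^*-\mu A_1v^*=u^*+n$ and symmetry give $z(\mathbf 1)=(u^*,v^*)$. Near this solution both projections are affine, so $z(\lambda)$ solves a nonsingular linear system and is smooth in $\lambda$.

Differentiate at $\mathbf 1$ in the direction $(1,\pm1)$. By symmetry $\dot v=\pm\Sigma\dot u$, and the first inequality of the system gives

$$
\dot u\in X,\qquad\dot u-(I-\mu S)\dot v-w\perp X.
$$

Writing $\dot u=ty+t'e_4$ and taking inner products with $y$ and $e_4$, we get

$$
t\,\langle y\mp(I-\mu S)\Sigma y,\,y\rangle=\frac\mu3,\qquad t'\Big(1\pm\big(1-\tfrac23\mu^2\big)\Big)=\sqrt\mu.
$$

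From $\|y-e_1\|^2=\mu^2/3$ and $\langle a,y\rangle=-5\mu/9$ one computes

$$
\langle y-(I-\mu S)\Sigma y,\,y\rangle=\tfrac23\mu^2+\tfrac23\mu^2\big(1-\tfrac13\mu^2\big)-\tfrac{10}9\mu^2=\tfrac29\mu^2(1-\mu^2).
$$

The expression with the plus sign tends to 2. Consequently, as $\mu\to0$, the two derivatives of $v$ are

$$
\dot v_+=\frac3{2\mu}\big(e_1+o(1)\big),\qquad\dot v_-=\frac3{2\mu^{3/2}}\big(e_4+o(1)\big).\tag{17}
$$

Thus $\lambda\mapsto v(\lambda)$ is a local diffeomorphism into the plane $v^*+\Sigma X$. Composing its inverse with the projection onto that plane gives a smooth map $\pi_1$ near $v^*$ with $\pi_1(v(\lambda))=\lambda$. Define $\pi_2$ near $u^*$ in the same way, with $\pi_2(u(\lambda))=\lambda$.

Let $\omega\in\Sigma X$ be the gradient at $v^*$ of the first coordinate of $\pi_1$. Since $\langle\omega,\dot v_\pm\rangle=1$, formula (17) gives $\omega/\mu\to\frac23e_1$. Therefore

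$$
Q:=S+A_1v^*\otimes\omega\ \longrightarrow\ \big(a-\tfrac23(e_2+\sqrt2e_3)\big)\otimes e_1-e_1\otimes a=-e_2\otimes e_1-e_1\otimes a.
$$

The limit maps the orthonormal pair $e_1,a$ to $-e_2,-e_1$ and vanishes on its orthogonal complement. Hence

$$
\max\{\|S\|,\|Q\|\}\to1\qquad(\mu\to0).\tag{18}
$$

By (18), both multipliers $\lambda_i$ can be made to depend on the current point at almost no cost in the Lipschitz constant. This allows a planar fixed-point problem to be placed inside the system.

**Theorem 4.3.** *For every $\theta>3$ there are a compact convex set $C\subset\mathbf R^4$ and numbers $\mu,\eta,L,c>0$ with $2\mu L^2/\eta=\theta$ such that the following hold for $\mu_1=\mu_2=\mu$.*

*(i) For all small $\varepsilon>0$, a deterministic method that finds an $\varepsilon$-solution of (1) for every pair of $\eta$-strongly pseudomonotone, $L$-Lipschitz mappings on $\mathbf R^4$ needs at least $c/\varepsilon$ evaluations in the worst case.*

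*(ii) For one such pair, the solution set is a smoothly embedded square.*

*Proof.* We use Example 4.2 and two small numbers $\alpha,\beta>0$, chosen after $\mu$. Let $f$ be an $M_*$-Lipschitz self-map of $[-1,1]^2$, and put $\Phi=(\Phi_1,\Phi_2)=(1-\beta)I+\beta f$. Let $\Pi$ be the projection onto $[-1,1]^2$. With $x_1^*=v^*$ and $x_2^*=u^*$, define

$$
\chi_i(x)=\min\Big\{1,\max\Big\{0,\,2-\frac{\|x-x_i^*\|}{\sqrt\alpha}\Big\}\Big\},
$$
$$
\phi_i(x)=1+\alpha\chi_i(x)\,\Phi_i\Big(\Pi\frac{\pi_i(x)-\mathbf 1}\alpha\Big),\qquad B_ix=\phi_i(x)A_ix.
$$

Here $\phi_i=1$ outside the support of $\chi_i$. An evaluation of $B_i$ requires at most one evaluation of $f$.

**Step 1.** We verify the hypotheses on $B_i$.

Since $|\phi_i-1|\le\alpha$, each $B_i$ is $\frac23\mu(1-\alpha)$-strongly pseudomonotone. Outside the support of $\chi_1$ we have $B_1'=S$. Because $\Pi$ acts coordinatewise, at almost every point of that support

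$$
\nabla\phi_1=t\omega+O(\beta+\sqrt\alpha)\quad\text{for some }t\in[0,1].
$$

The implied constant depends on $\mu$ but not on $f$. At those points

$$
B_1'(x)=\phi_1(x)S+A_1x\otimes\nabla\phi_1(x)=(1-t)S+tQ+O(\beta+\sqrt\alpha).
$$

The symmetric estimate holds for $B_2$. Both maps are locally Lipschitz, so both are $L$-Lipschitz with

$$
L=\max\{\|S\|,\|Q\|\}+O(\beta+\sqrt\alpha),
$$

independently of $f$. By (18), we can choose $\mu$, and then $\alpha,\beta$, so small that $3L^2\le\theta(1-\alpha)$. Then $\eta:=2\mu L^2/\theta\le\frac23\mu(1-\alpha)$ is admissible. We also take $\alpha$ so small that $\|z(\lambda)-z(\mathbf 1)\|\le\sqrt\alpha/2$ on $\mathbf 1+\alpha[-1,1]^2$. From now on, $M$ may depend on all these choices, but not on $f$ or $\varepsilon$.

**Step 2.** We recover an approximate fixed point of $f$.

Let $u$ be an $\varepsilon$-solution, and put

$$
v=P_C(u-\mu B_2u),\qquad\lambda=(\phi_1(v),\phi_2(u))=\mathbf 1+\alpha\xi.
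$$

Then $\xi\in[-1,1]^2$, $Gu=P_C(v-\mu\lambda_1A_1v)$ and $v=P_C(u-\mu\lambda_2A_2u)$. These two identities give $\operatorname{dist}(-V^\lambda z,N_K(z))\le M\varepsilon$ for $z=(Gu,v)$. By (16),

$$
\|u-u(\lambda)\|+\|v-v(\lambda)\|\le M\varepsilon.
$$

For small $\varepsilon$ it follows that $\chi_1(v)=\chi_2(u)=1$, and that $\pi_1(v)$ and $\pi_2(u)$ are within $M\varepsilon$ of $\lambda$. The definition of $\phi_i$ now gives $\|\xi-\Phi(\xi)\|\le M\varepsilon$, and so $\|\xi-f(\xi)\|\le M\varepsilon$. Computing $\xi$ from $u$ takes at most two further evaluations of $f$. Lemma 2.3 proves (i).

**Step 3.** We prove (ii).

Take $f=I$. Step 2 with $\varepsilon=0$ shows that every solution has the form $z(\lambda)$ with $\lambda\in\mathbf 1+\alpha[-1,1]^2$. Conversely, for each such $\lambda$ we have $\phi_1(v(\lambda))=\lambda_1$ and $\phi_2(u(\lambda))=\lambda_2$, so $z(\lambda)$ is a solution. The map $\lambda\mapsto z(\lambda)$ is a smooth embedding, since $\pi_1(v(\lambda))=\lambda$. □

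For $3<\theta<4$, these examples satisfy $\mu<2\eta/L^2$. Strongly monotone mappings with the same constants would make $G$ a contraction, and each of the two VIPs taken alone is solved at a linear rate with the same step size.

Our theorems do not decide the complexity at $\theta=3$, and we do not claim that the lower bound $c/\varepsilon$ is attained for $3<\theta<4$.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[2] I. Anagnostides, I. Panageas and J. Yan, On the role of geometry in solving variational inequalities, arXiv:2611.04151.

[3] F.E. Browder, Fixed point theory and nonlinear problems, Bull. Amer. Math. Soc. 9 (1983) 1–39.

[4] A. Brunel and L. Sucheston, On B-convex Banach spaces, Math. Systems Theory 7 (1974) 294–299.

[5] L.C. Ceng, C.Y. Wang and J.C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, Math. Methods Oper. Res. 67 (2008) 375–390.

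[6] L.C. Ceng and T.C. Yin, Modified inertial-like subgradient extragradient rule with adaptive step sizes for hierarchical variational inequalities with systems of variational inequalities, Filomat 38 (2024) 4727–4747.

[7] X. Chen and X. Deng, Matching algorithmic bounds for finding a Brouwer fixed point, J. ACM 55 (2008), Article 13.

[8] J.P. Crouzeix and J.A. Ferland, Criteria for differentiable generalized monotone maps, Math. Program. 75 (1996) 399–406.

[9] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989) 379–416.

[10] P.D. Khanh and P.T. Vuong, Modified projection method for strongly pseudomonotone variational inequalities, J. Global Optim. 58 (2014) 341–350.

[11] D.S. Kim, P.T. Vuong and P.D. Khanh, Qualitative properties of strongly pseudomonotone variational inequalities, Optim. Lett. 10 (2016) 1669–1679.

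[12] R.U. Verma, General system of strongly pseudomonotone nonlinear variational inequalities based on projection systems, J. Inequal. Pure Appl. Math. 8 (2007), Issue 1, Article 6.
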